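# Minimum-variance sub-sampling designs under an addressing budget, with application to the sequential one-step estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drawing a sub-sample from a hard drive has two costs: locating the records and reading them. The sequential one-step (SOS) estimator keeps the first cost low by taking each sub-sample from a single address. We ask what precision this gives up, and how further addresses should be spent. Suppose that $K$ sub-samples of size $n$ are chosen, independently of the data, from $N$ independent and identically distributed records. Each is read afresh, with at most $s$ addresses on average. We derive a finite-sample lower bound for the covariance matrix of the average of any symmetric, square-integrable sub-sample statistic. If $s$ is an integer and $N\ge 36nsr$, where $r=nK/N$ is the number of passes, one staggered design attains the bound exactly for all such statistics at once. The result carries over asymptotically to a consistently initialised SOS estimator for logistic regression with Gaussian covariates, when $n$ is fixed and no record is reused too often. We then evaluate its variance in closed form as $n$ and the dimension $p$ grow with $p/n\to\gamma<1$. With unlimited passes, using one address inflates the total variance by a factor that diverges as $\gamma\to1$. With two addresses, the factor stays below $8\log2-4\approx1.545$.

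**KEYWORDS**

addressing cost, incomplete U-statistic, massive data, one-step estimator, optimal design, sub-sampling

## 1 | INTRODUCTION

A data set that does not fit in memory is often analysed by loading many small sub-samples and averaging the results. Each load incurs an *I/O cost* for every record read and an *addressing cost* for every jump to a new position in the file. Pan et al. (2021) proposed sequential addressing sub-sampling (SAS), in which a sub-sample is a window of consecutive records with a random starting point. Wang et al. (2022) built the sequential one-step (SOS) estimator on these windows. It makes one Newton step on each window and averages the outcomes.

In the asymptotic theory of both papers, the restriction to one address has no first-order cost, because the sub-sample statistic is asymptotically linear. For a non-linear statistic, it also matters which records appear together, and windows keep bringing the same records together. This raises a design question. *Given a budget for reading and a budget for addressing, what is the smallest possible variance, and which sub-samples attain it?*

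Two lines of work treat the two ends of this question. The first concerns incomplete U-statistics, for which addressing is free. A design has minimum variance if it uses all records equally often and no two sub-samples share more than one record (Blom, 1976; Lee, 1982). Miglioli and Awan (2025) give fast constructions of equally replicated designs, which have minimum variance for kernels of order two. Kong and Zheng (2021) obtain further gains by letting the design depend on the data. These designs may need a separate address for every record.

The second line uses one window per sub-sample. Overlapping windows reduce the variance of the batch means estimator by the factor $2/3$ (Meketon & Schmeiser, 1984), and partial overlap gives most of this gain (Welch, 1987). Politis (2021) recommends regularly spaced windows for scalable sub-sample aggregation. These works evaluate particular schemes. To our knowledge, neither line gives a lower bound over all designs with a given addressing cost, or an optimal design between the two ends.

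We provide both, for averages of a symmetric statistic of independent and identically distributed records, under designs that do not depend on the data. The lower bound holds for all budgets. It is attained exactly when the number of addresses per sub-sample is an integer and the file is large enough. The optimal design does not depend on the statistic or on the data distribution. The bound also shows that extra reading cannot replace extra addressing: each number of addresses has its own variance floor. We then compute this floor for the SOS estimator in Gaussian logistic regression.

Section 2 presents the bound and the design. Section 3 applies them to the SOS estimator, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 | SUB-SAMPLING UNDER AN ADDRESSING BUDGET

### 2.1 | Basic notations

Let $Z_i$, $i\in\mathbb Z_N$, be independent and identically distributed records, indexed modulo $N$. A *run* is a set of consecutive indices. For a sub-sample $S$ of size $n$, with $2\le n<N$, let $a(S)$ be its number of maximal runs. This is the number of addresses needed to load $S$. Our lower bounds also hold for an ordinary, non-circular file. Our designs can be used on such a file after copying its first $n$ records to the end.

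A *design* is a list $\mathcal D=(S_1,\dots,S_K)$ of sub-samples of size $n$. It may contain repeats, and it may be random but independent of the data. Every sub-sample is read afresh, so the I/O cost equals $r=nK/N$ passes over the file. We say that $\mathcal D$ has *addressing budget* $s\in[1,n]$ if
$$E\sum_{k=1}^K a(S_k)\le sK .$$
Thus SAS has $s=1$, while $s=n$ imposes no restriction. Write $L=n/s$.

Let $h(S)$ be a symmetric, vector-valued function of $(Z_i)_{i\in S}$ with finite second moments. Let $\zeta(m)$ be the covariance of $h(S)$ and $h(S')$ when $|S\cap S'|=m$. The decomposition of Hoeffding (1948) gives
$$\zeta(m)=\sum_{j=1}^{m}\binom mj\Gamma_j,\qquad \Gamma_j\succeq0,$$
where $\Gamma_j$ is the covariance matrix of the $j$th-order component of $h$, and $\succeq$ is the positive semi-definite order. We extend $\zeta$ to $[0,n]$ by linear interpolation. The average $K^{-1}\sum_kh(S_k)$ has the same mean under every design, and its covariance matrix is
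$$V(\mathcal D)=\frac1{K^2}\,E\sum_{k,l}\zeta(|S_k\cap S_l|).\tag{1}$$

### 2.2 | Staggered addressing design

Let $s$ be an integer. If $r\le1$, we take $K$ disjoint windows. Otherwise we use Algorithm 1. It spreads $sK$ runs of nearly equal length evenly over the file. It then groups them so that two sub-samples meet in at most one place.

**Algorithm 1. Staggered addressing design**

> **STEP 1: Lay out the runs**
> 1. Put $x_j=jN/(sK)$ for $0\le j<sK$. Find the smallest $\ell\ge0$ for which the sets $I_j=\mathbb Z\cap[x_j,x_j+\ell]$ satisfy $\sum_j|I_j|\ge nK$.
> 2. Delete the end point $x_j+\ell$ from enough of the sets containing it to make $\sum_j|I_j|=nK$. Reduce each $I_j$ modulo $N$.
>
> **STEP 2: Assemble the sub-samples**
> 1. Divide the runs into $K$ groups, each with $s$ runs of total length $n$, such that
>    - (i) the runs in a group are disjoint;
>    - (ii) for any two groups, at most one pair of runs, one from each group, intersects.
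> 2. Let $S_k$ be the union of the $k$th group, and put $\mathcal D^*=(S_1,\dots,S_K)$.

*Remark.* For $s=1$, Step 2 is trivial and the design consists of evenly spaced windows. This case is akin to the classical fact that evenly spread points minimise convex interactions (Hubbard, 1978). For $s\ge2$, Step 2 asks for a harmonious colouring of the intersection graph of the runs (McDiarmid & Luo, 1991), with a prescribed composition for each colour class. Lemma 3 constructs one by exchanging runs of equal length, in the spirit of Sauer and Spencer (1978).

### 2.3 | Theoretical properties of the design

We begin with the lower bound, in which neither $r$ nor $s$ needs to be an integer.

**Theorem 1.** *For every design with addressing budget $s$ and every symmetric $h$ with finite second moments,*
$$V(\mathcal D)\succeq V^*:=\frac1K\Bigg[\zeta(n)+2s\sum_{1\le j<r}\zeta\Big\{\frac ns\Big(1-\frac jr\Big)\Big\}\Bigg].\tag{2}$$

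Appendix B.1 contains the proof. The idea is to count, for each $d$, the positions at which a sub-sample contains $d+1$ consecutive records. Each address removes at most $d$ such positions. With few addresses, many positions remain, and different sub-samples are forced to share them. The next theorem shows that one design makes this count tight for all $d$ simultaneously.

**Theorem 2.** *Let $s$ be an integer. Assume that (a) $r\le1$, or (b) $s=1$ and $N\ge2n$, or (c) $N\ge36nsr$. Then the staggered design $\mathcal D^*$ exists, each of its sub-samples has at most $s$ runs, and $V(\mathcal D^*)=V^*$ for every symmetric $h$ with finite second moments.*

Appendix B.2 contains the proof. Under these conditions, nothing is gained by randomising the design or by giving some sub-samples more addresses than others. For $s=n$ and integer $r$, formula (2) reduces to the classical minimum $\{\zeta(n)+n(r-1)\zeta(1)\}/K$.

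Some condition on $N$ is necessary. To see this, fix $N$, take $s=n$, and take a non-constant $h$ with $\Gamma_1=0$. Then $V^*\to0$ as $K\to\infty$, whereas (1) is always at least $\zeta(n)/\binom Nn$.

To interpret (2), we use two benchmarks. One pass through disjoint windows gives $V_1=n\zeta(n)/N$. Averaging over all $\binom Nn$ sub-samples gives $V_0=n^2\Gamma_1/N$, to first order in $1/N$.

**Corollary 1.** *If $r$ is an integer, then*
$$V^*-V_0\preceq\epsilon(r,s)\,(V_1-V_0),\qquad \epsilon(r,s)=\frac1r+\frac{(r-1)(2r-1)}{3r^2s}.$$
*If also $\Gamma_j=0$ for $j\ge3$, then $V^*-V_0\succeq\{\epsilon(r,s)-1/(n-1)\}(V_1-V_0)$.*

Appendix B.3 contains the proof. The familiar factor $2/3$ is $\epsilon(\infty,1)$. For quadratic statistics and large $n$, no design with addressing budget one improves on it, and $s$ addresses lower it to $2/(3s)$. For large $r$, we have $\epsilon\approx1/r+2/(3s)$, while the total number of addresses is $rsN/n$. If addressing is the dominant cost, this approximation is therefore minimised at $r=3s/2$.

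Wang et al. (2022) mention unequal weights as a possible improvement. Non-negative weights that do not depend on the data cannot remove the floor.

**Proposition 1.** *Let $s$ be an integer, and let every $S_k$ have at most $s$ runs. Let the weights $\omega_k\ge0$ sum to one and be chosen, together with the design, independently of the data. Then*
$$\operatorname{var}\Big\{\sum_k\omega_kh(S_k)\Big\}\succeq V_\infty+\frac{\zeta(n)-s\zeta(L)}K\succeq V_\infty,\qquad V_\infty=\frac{2s^2}N\int_0^{L}\zeta(x)\,dx .$$

Appendix B.4 contains the proof. Since (2) contains a Riemann sum, $NV^*\to NV_\infty$ as $r\to\infty$. Hence the staggered design approaches this floor on large files.

For comparison, consider SAS with $n$ and $r$ fixed and $N\to\infty$. Two independent starting points differ by any given integer with probability $\{1+o(1)\}/N$. By (1), the covariance matrix is $V_{\rm SAS}+o(1/N)$, where
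$$V_{\rm SAS}=\frac{\zeta(n)}K+\frac2N\int_0^n\zeta(x)\,dx .$$

## 3 | APPLICATION TO THE SOS ESTIMATOR

### 3.1 | SOS estimator under a general design

Let $Z_i=(X_i,Y_i)$, $\mu(x)=1/(1+e^{-x})$ and $w=\mu(1-\mu)$. The Newton step for logistic regression on $S$ is $T_S(\beta)=\beta+H_S(\beta)^{-1}g_S(\beta)$, where
$$g_S(\beta)=\sum_{i\in S}X_i\{Y_i-\mu(X_i^\top\beta)\},\qquad H_S(\beta)=\sum_{i\in S}w(X_i^\top\beta)X_iX_i^\top .$$
The SOS recursion of Wang et al. (2022) is
$$\bar\beta_k=\frac1k\big\{(k-1)\bar\beta_{k-1}+T_{S_k}(\bar\beta_{k-1})\big\},\qquad k_0<k\le K .$$
Each summand depends on all earlier sub-samples, so Section 2 does not apply directly. We link the two under the following conditions.

- **(C1)** The covariates satisfy $X_i\sim N(0,I_p)$, and $Y_i$ given $X_i$ is Bernoulli with mean $\mu(X_i^\top\beta_0)$. Moreover, $p\ge2$ and $n\ge p+2$.
- **(C2)** The designs are non-random, and no record lies in more than $R$ sub-samples. As $K\to\infty$, we have $R\log K=o(k_0)$ and $\log k_0=o(\log K)$.
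- **(C3)** The starting value satisfies $\bar\beta_{k_0}\to_p\beta_0$. It may depend on the data in any way.

Condition (C1) is the Gaussian logistic model simulated by Wang et al. (2022). Condition (C2) limits the reuse of records, but places no restriction on the order of the sub-samples. The staggered design has $R=\lceil r\rceil$, so $k_0=\lceil\log^2K\rceil$ suffices when $r$ is bounded. Wang et al. (2022) take $k_0=1$ and obtain a consistent start from $n\to\infty$. Here $n$ is fixed, and (C3) takes over this role. It holds for the maximum likelihood estimator based on the distinct records of $S_1,\dots,S_{k_0}$.

From now on, $\zeta$ and the matrices of Section 2 refer to the symmetric statistic $U(S)=T_S(\beta_0)-\beta_0$.

**Theorem 3.** *Assume (C1)–(C3), with $n$, $p$ and $\beta_0$ fixed and $K\to\infty$. Then*
$$\bar\beta_K-\beta_0=\frac1K\sum_{k=1}^KU(S_k)+o_p(K^{-1/2}),\qquad V(\mathcal D)^{-1/2}(\bar\beta_K-\beta_0)\to_dN(0,I_p).$$

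Appendix B.5 contains the proof. Thus, whenever Theorem 2 applies, the staggered design minimises the asymptotic covariance matrix of the SOS estimator among designs that satisfy (C2) and have the same budgets.

### 3.2 | The price of a single address

Let $\Sigma$ be the inverse Fisher information of one record. We compare a covariance matrix $V$ with that of the whole-sample maximum likelihood estimator through
$$\mathcal R(V)=N\operatorname{tr}(V)/\operatorname{tr}(\Sigma).$$
For given $r$ and $s$, the ratios below do not depend on $N$. We evaluate them for large $n$ and $p$. As a statement about the SOS estimator, this limit is taken after the limit in Theorem 3.

Fix $\gamma\in(0,1)$ and $\kappa\ge0$, and put $W=w(\kappa\xi)$ with $\xi\sim N(0,1)$. Define $c>0$, $\chi$ and $\Lambda$ by
$$E\frac{cW}{1+cW}=\gamma,\qquad \chi=\frac1\gamma E\Big[\Big(\frac{cW}{1+cW}\Big)^2\Big],\qquad \Lambda=\frac{c(1-\chi)EW}{\gamma}.$$
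Then $\gamma\le\chi<1$. If $\kappa=0$, then $\chi=\gamma$ and $\Lambda=1$. Finally, let
$$\Psi(x)=2\int_0^1\frac{t\,dt}{1-xt}=\frac{2\{-\log(1-x)-x\}}{x^2}.$$

**Theorem 4.** *Assume (C1) with $\|\beta_0\|=\kappa$. Let $n\to\infty$ and $p/n\to\gamma\in(0,1)$, with $r$ and $s$ fixed. Then*
$$\mathcal R(V^*)\to\frac\Lambda r\Bigg\{\frac1{1-\chi}+2\sum_{1\le j<r}\frac{1-j/r}{1-\chi(1-j/r)/s}\Bigg\}.$$
*Moreover,*
$$\mathcal R(V_0)\to\Lambda,\qquad \mathcal R(V_\infty)\to\Lambda\,\Psi(\chi/s),\qquad \mathcal R(V_{\rm SAS})\to\Lambda\Big\{\frac1{r(1-\chi)}+\Psi(\chi)\Big\}.$$

Appendix B.6 contains the proof. The factor $\Lambda$ is the loss that remains when all sub-samples are averaged. The factor $\Psi(\chi/s)$ is the further price of having only $s$ addresses. With one address, this price is at least $\Psi(\gamma)$, which diverges logarithmically as $\gamma\to1$. With two addresses, it is less than $\Psi(1/2)=8\log2-4$, for every $\gamma$ and $\kappa$.

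For $\kappa=0$ and $r=1$, we recover the loss $1/(1-\gamma)$ known for averaged least squares (Dobriban & Sheng, 2021). The proof needs the covariance between two overlapping sub-samples, which we obtain by a standard leave-one-out argument. Such covariances have been computed for ridge and least squares estimators by Patil et al. (2023), and for fully iterated logistic estimators by Bellec and Koriyama (2024). Those papers consider random or disjoint sub-samples, without an addressing constraint.

**TABLE 1** Limits of $\mathcal R$ for $\kappa=0$ and $\gamma=1/2$, computed from Theorem 4

| Passes $r$ | SAS | Staggered, $s=1$ | $s=2$ | $s=4$ | $s\to\infty$ |
|---|---|---|---|---|---|
| 1 | 3.545 | 2.000 | 2.000 | 2.000 | 2.000 |
| 2 | 2.545 | 1.667 | 1.571 | 1.533 | 1.500 |
| 4 | 2.045 | 1.576 | 1.381 | 1.309 | 1.250 |
| $\infty$ | 1.545 | 1.545 | 1.206 | 1.092 | 1.000 |

Table 1 illustrates three points. First, staggering improves considerably on SAS at the same cost. Second, extra addresses help only once records are read more than once. Third, four passes with two addresses beat any number of passes with one.

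## 4 | CONCLUDING REMARKS

We have found the minimum variance of a symmetric sub-sample average under joint I/O and addressing budgets, for integer $s$ and sufficiently large files. One design attains it for all statistics. Under (C1)–(C3), the same design is asymptotically optimal for the SOS estimator.

Several problems remain. First, Theorem 1 gives only a lower bound when $s$ is not an integer or when the conditions of Theorem 2 fail. Second, we have not analysed the SOS recursion when $N$, $n$ and $p$ grow together. Third, our bounds do not cover methods that keep records in memory between sub-samples, rewrite the file, or use data-dependent weights such as the Hessian weights of Lin and Xi (2011).

## APPENDIX A. USEFUL LEMMAS

For a proper subset $S$ of $\mathbb Z_N$ and an integer $d\ge0$, define
$$S^{[d]}=\{i:\ i,i+1,\dots,i+d\in S\}.$$
A maximal run of length $m$ contributes $(m-d)_+$ points to this set. Hence
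$$|S|-d\,a(S)\le|S^{[d]}|\le(|S|-d)_+,\qquad (S\cap S')^{[d]}=S^{[d]}\cap S'^{[d]}.\tag{A1}$$
The upper bound is an equality if $S$ is a run or is empty.

Let $\varphi(x)=2\sum_{j\ge1}(x-j)_+$. This function is convex and non-decreasing on $\mathbb R$, and affine between consecutive integers. It equals $m(m-1)$ at each integer $m\ge0$. Since $N/(sK)=L/r$, we have
$$A_d^*:=N\varphi\Big\{\frac{sK(L-d)}N\Big\}=2sK\sum_{1\le j<r}\{L(1-j/r)-d\}_+ .\tag{A2}$$

**Lemma 1.** *There are matrices $B_d\succeq0$ such that $\zeta(x)=\sum_{d=0}^{n-1}(x-d)_+B_d$ on $[0,n]$.*

*Proof.* The function $\zeta$ is piecewise linear with $\zeta(0)=0$. The formula therefore holds with $B_0=\Gamma_1$ and, for $d\ge1$,
$$B_d=\zeta(d+1)-2\zeta(d)+\zeta(d-1)=\sum_{j\ge2}\binom{d-1}{j-2}\Gamma_j\succeq0.\qquad\square$$

**Lemma 2.** *If $N\ge2n$, the runs from Step 1 of Algorithm 1 have the following properties.*

1. *Each has length $\lfloor L\rfloor$ or $\lceil L\rceil$.*
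2. *For every integer $d\ge0$, $\sum_{j\ne j'}(|I_j\cap I_{j'}|-d)_+=A_d^*$.*
3. *Each run meets at most $2r$ others, and each record lies in at most $\lceil r\rceil$ runs.*

*Proof.* By the minimality of $\ell$, the intervals $[x_j,x_j+\ell)$ contain fewer than $nK$ integers in total. So the deletions in Step 1 are possible. We use the fact that a closed or half-open interval of length $y\ge0$ contains $\lfloor y\rfloor$ or $\lfloor y\rfloor+1$ integers. It shows that the lengths $|I_j|$ take at most two consecutive values. Their mean is $L$, which proves part 1.

Let $\rho_d(i)$ be the number of runs with $i\in I_j^{[d]}$. To count them, regard the runs as subsets of $\mathbb Z$ and extend them periodically by $I_{j+sK}=I_j+N$, with $x_j=jN/(sK)$ for all $j\in\mathbb Z$. If $d>\ell$, then $\rho_d=0$. Otherwise, $\rho_d(i)$ lies between the numbers of points $x_j$ in $(i+d-\ell,i]$ and in $[i+d-\ell,i]$. Therefore
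$$\rho_d(i)\in\{\lfloor y_d\rfloor,\lfloor y_d\rfloor+1\},\qquad y_d=(\ell-d)sK/N .$$
By part 1, the mean of $\rho_d$ over $\mathbb Z_N$ is $sK(L-d)_+/N$. As $\varphi$ is affine between consecutive integers, $\sum_i\varphi\{\rho_d(i)\}=A_d^*$.

Two runs of length at most $N/2$ intersect in a single run or not at all. Thus (A1) gives
$$\sum_{j\ne j'}(|I_j\cap I_{j'}|-d)_+=\sum_{j\ne j'}|I_j^{[d]}\cap I_{j'}^{[d]}|=\sum_i\varphi\{\rho_d(i)\},$$
which proves part 2.

Finally, $\rho_0$ has mean $r$, so $\rho_0\le\lceil r\rceil$ and $\lfloor y_0\rfloor\le r$. In the periodic family, two runs can meet only if $|x_j-x_{j'}|\le\ell$, that is, $|j-j'|\le\lfloor y_0\rfloor$. This proves part 3. $\square$

**Lemma 3.** *Consider a graph with maximum degree at most $D$. Suppose it has $tK$ vertices of a first type and $(s-t)K$ of a second type, where $s$ and $t$ are integers with $0\le t\le s/2$. If $K>4s(D+1)^2$, the vertices can be divided into $K$ groups such that each group has $t$ vertices of the first type and $s-t$ of the second, no edge lies within a group, and at most one edge joins any two groups.*

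*Proof.* Given a partition into groups, a *clash* is a pair of distinct vertices in one group at graph distance at most two. A *double link* is a pair of vertex-disjoint edges $vx$ and $zy$ such that $v,z$ share a group and $x,y$ share a group. A partition with no clash and no double link has the two required edge properties.

*Step 1.* We prove the following claim. Suppose that all groups have size at most $b$, and that $\mathcal A$ is a set of more than $2b^2(D+1)^2$ vertices. Then exchanges between members of $\mathcal A$ can remove every clash and every double link that contains a member of $\mathcal A$.

An E-move stays put or follows an edge. A G-move stays put or goes to another vertex of the same group. Call $u$ *near* $v$ if it can be reached from $v$ by moves in the order EGEG or GEGE. This relation is symmetric, and at most $2b^2(D+1)^2$ vertices are near $v$. So, for any $v\in\mathcal A$, we can choose $u\in\mathcal A$ that is not near $v$ and exchange their groups. Clashes and double links containing neither $u$ nor $v$ are unaffected.

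After the exchange, $v$ lies in no clash. Otherwise, a former group mate of $u$ would be within distance two of $v$, and $u$ would have been near $v$. By symmetry, $u$ lies in no clash. Each exchange of a clashing $v\in\mathcal A$ thus lowers the number of clashes. We repeat this until no clash meets $\mathcal A$. Further exchanges of the same kind preserve this property.

Now make a further exchange, and suppose that afterwards $vx$ and $zy$ form a double link as above. Then $z$ is a former group mate of $u$. Also $x\ne u$, since $u$ is not adjacent to $v$. There are two cases.

- If $y\ne u$, the path $v,x,y,z,u$ had the pattern EGEG before the exchange. This contradicts the choice of $u$.
- If $y=u$, then $x$ is a former group mate of $v$. So $\{v,x\}$ was a clash, which has been excluded.

Hence $v$ lies in no double link after the exchange, and by symmetry neither does $u$. Exchanging a $v\in\mathcal A$ that lies in a double link thus lowers the number of double links. The claim follows.

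*Step 2.* If $t\ge1$, put the vertices of the first type into $K$ groups of size $t$, and leave the others as singletons. Apply the claim to the first type with $b=t$. This is allowed because $tK>2t^2(D+1)^2$. No clash or double link now consists of first-type vertices only.

Next, add $s-t$ vertices of the second type to each of the $K$ groups, which start empty if $t=0$. Apply the claim to the second type with $b=s$. This is allowed because $(s-t)K\ge sK/2>2s^2(D+1)^2$. The first-type vertices do not move, so no clash or double link remains. $\square$

The remaining lemmas concern the logistic model. Below, $C$ denotes a constant that may change between occurrences. We use Proposition A.3 of Halko et al. (2011). It implies that the least singular value $\sigma$ of an $m\times p$ standard Gaussian matrix, $m\ge p\ge2$, satisfies
$$P(\sigma^{-1}\ge x)\le\Big\{\frac{e\sqrt m}{(m-p+1)x}\Big\}^{m-p+1},\qquad x>0.\tag{A3}$$

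**Lemma 4.** *Assume (C1), and let $J(S)$ be the Jacobian of $T_S$ at $\beta_0$. Then $EU(S)=0$ and $EJ(S)=0$. There is also a symmetric statistic $M(S)\ge1$ with $EM^{5/2}<\infty$ such that $\|U\|\le M$, $\|J\|\le M$, and*
$$\|T_S(\beta_0+e)-\beta_0-U-Je\|\le M\|e\|^2\quad\text{for }\|e\|\le1 .$$

*Proof.* Let $\mathbb X$ and $\mathbb Y$ be the covariate matrix and response vector of $S$. Put $\Omega=\mathbb X(\mathbb X^\top\mathbb X)^{-1/2}$ and $\mathbb W(\beta)=\operatorname{diag}\{w(X_i^\top\beta)\}$. Then $\Omega$ has orthonormal columns, and
$$T_S(\beta)-\beta=(\mathbb X^\top\mathbb X)^{-1/2}\{\Omega^\top\mathbb W(\beta)\Omega\}^{-1}\Omega^\top\{\mathbb Y-\mu(\mathbb X\beta)\}.$$
We have $w(x)\ge e^{-|x|}/4$, and $\mu$ has bounded derivatives. On $\|\beta-\beta_0\|\le1$, this expression and its first two derivatives are therefore bounded by $C\sigma_{\min}(\mathbb X)^{-1}e^{C\|\mathbb X\|}$. Take $M$ to be one plus this bound. By (A3) and $n\ge p+2$, $\sigma_{\min}(\mathbb X)^{-1}$ has finite moments of every order below three. The exponential factor has all moments, so Hölder's inequality gives $EM^{5/2}<\infty$.

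The Jacobian of $g_S$ is $-H_S$. Hence $Je=\{\partial_eH_S^{-1}(\beta_0)\}g_S(\beta_0)$, where $\partial_e$ is the directional derivative. Both $U$ and $J$ have mean zero, because $H_S$ depends only on $\mathbb X$ and $E\{g_S(\beta_0)\mid\mathbb X\}=0$. $\square$

**Lemma 5.** *In the setting of Theorem 4, $E\|nH_S(\beta_0)^{-1}\|^q=O(1)$ for every fixed $q>0$.*

*Proof.* Rotate the coordinates so that $X_i^\top\beta_0=\kappa X_{i1}$. Choose $\tau>1$ and $\gamma'$ with $\gamma<\gamma'<P(1/\tau\le|\xi|\le\tau)$, and put $m=\lceil\gamma'n\rceil$. Let $\mathcal E$ be the event that at least $m$ records of $S$ satisfy $1/\tau\le|X_{i1}|\le\tau$. By Hoeffding's inequality, $P(\mathcal E^c)$ is exponentially small in $n$.

Condition on the first column of $\mathbb X$. On $\mathcal E$, the first $m$ such rows form a matrix $[z,\Xi]$, where $\|z\|^2\ge m/\tau^2$ and $\Xi$ is standard Gaussian. Moreover,
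$$H_S(\beta_0)\succeq w(\kappa\tau)[z,\Xi]^\top[z,\Xi].$$
The law of this Gram matrix depends on $z$ only through $\|z\|$. We may thus replace $z$ by $\|z\|z'/\|z'\|$, with $z'$ an independent standard Gaussian vector. After this replacement,
$$\sigma_{\min}^{-2}([z,\Xi])\le\max(1,\tau^2\|z'\|^2/m)\,\sigma_{\min}^{-2}([z',\Xi]).$$
By (A3), $n$ times the right-hand side has bounded moments of every fixed order.

On $\mathcal E^c$, use $\|H_S(\beta_0)^{-1}\|\le4\exp(\kappa\max_i|X_{i1}|)\,\sigma_{\min}^{-2}(\mathbb X)$. The moments of this bound grow at most polynomially in $n$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ tends to zero. $\square$

**Lemma 6.** *In the setting of Theorem 4, let $1\le m\le n$ be integers with $m/n\to t\in[0,1]$. Then*
$$\frac nm\operatorname{tr}\zeta(m)\to\frac{c(1-\chi)}{1-\chi t}.$$

*Proof.* Take $|S\cap S'|=m$. Write $w_i=w(X_i^\top\beta_0)$, $G=H_S(\beta_0)^{-1}$ and $G'=H_{S'}(\beta_0)^{-1}$. For $i\in S$, let $G_i$ and $G_i'$ be the same matrices with record $i$ removed, so that $G_i'=G'$ if $i\notin S'$. By Lemma 5, all these matrices have norm $O(1/n)$ in every $L^q$.

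*Step 1.* If $A$ is independent of $X_i$, then $X_i^\top AX_i$ has conditional mean $\operatorname{tr}A$ and conditional variance at most $2p\|A\|^2$. Also, $G_i-G$ has rank one and $0\preceq G_i-G\preceq G_i$, and similarly for $G'$. Hence, in $L^2$,
$$\begin{aligned}q_i:=X_i^\top G_iX_i&=\operatorname{tr}G+o(1),\\ nX_i^\top G_i'G_iX_i&=n\operatorname{tr}(G_i'G_i)+o(1)=n\operatorname{tr}(G'G)+o(1).\end{aligned}\tag{A4}$$
The errors are uniform in $i$ by exchangeability.

The Sherman–Morrison formula gives $GX_i=G_iX_i/(1+w_iq_i)$. Thus $p=\sum_{i\in S}w_iq_i/(1+w_iq_i)$. By (A4), $F_n(\operatorname{tr}G)\to_p\gamma$, where $F_n(x)=n^{-1}\sum_{i\in S}w_ix/(1+w_ix)$. Each $F_n$ is increasing. For each $x$, it converges in probability to the strictly increasing function $E\{xW/(1+xW)\}$. Therefore $\operatorname{tr}G\to c$ in probability, and in $L^2$ by Lemma 5. It follows that $q_i\to c$ in $L^2$. The same holds for $S'$.

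*Step 2.* Put $b_n=nE\operatorname{tr}(G'G)=O(1)$ and $\alpha_\nu=E\{W(1+cW)^{-\nu}\}$. Then $\alpha_1=\gamma/c$ and $\alpha_2=(1-\chi)\alpha_1$. Apply the Sherman–Morrison formula to $G$, and also to $G'$ if $i\in S'$. By (A4), Step 1 and the independence of $w_i$ and $(G_i,G_i')$,
$$nE(w_iX_i^\top G'GX_i)=\begin{cases}\alpha_2b_n+o(1),&i\in S\cap S',\\ \alpha_1b_n+o(1),&i\in S\setminus S'.\end{cases}$$
Since $\sum_{i\in S}w_iX_i^\top G'GX_i=\operatorname{tr}G'$, we obtain $\alpha_1(1-\chi t)b_n\to c$.

Given the covariates, the residuals are independent with mean zero and variances $w_i$. So $\operatorname{tr}\zeta(m)=\sum_{i\in S\cap S'}E(w_iX_i^\top G'GX_i)$. Hence $(n/m)\operatorname{tr}\zeta(m)=\alpha_2b_n+o(1)$, which has the stated limit. $\square$

## APPENDIX B. PROOF OF THE THEOREMS

### B.1 Proof of Theorem 1

Put $A_d=\sum_{k\ne l}(|S_k\cap S_l|-d)_+$. By (1), Lemma 1 and (A2),
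$$V(\mathcal D)-V^*=\frac1{K^2}\sum_{d=0}^{n-1}(EA_d-A_d^*)B_d .\tag{B1}$$
Let $\rho_d(i)$ be the number of $k$ with $i\in S_k^{[d]}$. By (A1),
$$A_d\ge\sum_{k\ne l}|S_k^{[d]}\cap S_l^{[d]}|=\sum_{i}\varphi\{\rho_d(i)\},$$
and
$$E\sum_i\rho_d(i)\ge nK-d\,E\sum_ka(S_k)\ge sK(L-d).$$
Since $\varphi$ is convex and non-decreasing, Jensen's inequality gives $EA_d\ge N\varphi\{sK(L-d)/N\}=A_d^*$. Every term in (B1) is therefore positive semi-definite. $\square$

### B.2 Proof of Theorem 2

If $r\le1$, disjoint windows give $V(\mathcal D^*)=\zeta(n)/K=V^*$. Assume now that $r>1$. Then $N\ge2n$ in both remaining cases, so Lemma 2 applies.

In case (b), each run has length $n$ and forms its own group. In case (c), exactly $K(n-s\lfloor L\rfloor)$ runs have length $\lfloor L\rfloor+1$, and the others have length $\lfloor L\rfloor$. Apply Lemma 3 to the intersection graph of the runs, taking the rarer length as the first type and $D=2r$. Its hypothesis holds because
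$$4s(2r+1)^2<36sr^2\le rN/n=K .$$
All the resulting groups have the same composition, so each has total length $n$. They satisfy (i) and (ii) of Algorithm 1.

By (i), each $S_k$ has size $n$ and at most $s$ maximal runs. By (i) and (ii), the intersecting pairs of sub-samples correspond one to one with the intersecting pairs of runs, and have the same intersections. Part 2 of Lemma 2 then gives $A_d=A_d^*$ for every $d$. The result follows from (B1). $\square$

### B.3 Proof of Corollary 1

Write $\zeta(x)=x\Gamma_1+\tilde\zeta(x)$. For integer $r$, the linear part contributes $\{n+n(r-1)\}\Gamma_1/K=V_0$ to $V^*$. Also, $V_1-V_0=r\tilde\zeta(n)/K$.

For $2\le j\le n$, we have $\binom mj/\binom nj\le\varphi(m)/\varphi(n)$. By interpolation,
$$\tilde\zeta(x)\preceq\{\varphi(x)/\varphi(n)\}\,\tilde\zeta(n),$$
with equality if $\Gamma_j=0$ for $j\ge3$.

Let $f$ be the fractional part of $x\in[0,n)$. Then $\varphi(x)=x(x-1)+f(1-f)$. The function $ab/(a+b)$ increases in both arguments, and $x\ge f$, $n-x\ge1-f$. So $0\le f(1-f)\le x(n-x)/n$, and therefore
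$$\frac{x^2}{n^2}-\frac{x}{n(n-1)}\le\frac{\varphi(x)}{\varphi(n)}\le\frac{x^2}{n^2}.$$
Insert $x=Lj/r$, $1\le j<r$, in (2). Both assertions follow from
$$\frac1r\Big\{1+\frac2s\sum_{j<r}\frac{j^2}{r^2}\Big\}=\epsilon(r,s),\qquad \frac{2s}r\sum_{j<r}\frac{Lj/r}{n(n-1)}\le\frac1{n-1}.\qquad\square$$

### B.4 Proof of Proposition 1

The conditional mean of the weighted average does not depend on the design or the weights, so we may treat them as fixed. For $0\le d<n$, put $m_d=s(L-d)_+$, and note that $m_d\le n-d$. By (A1), we can choose $F_k\subset S_k^{[d]}$ with $|F_k|=m_d$. Then
$$\begin{aligned}\sum_{k,l}\omega_k\omega_l(|S_k\cap S_l|-d)_+&\ge\sum_i\Big(\sum_{k:\,i\in F_k}\omega_k\Big)^2+(n-d-m_d)\sum_k\omega_k^2\\&\ge\frac{m_d^2}N+\frac{n-d-m_d}K,\end{aligned}$$
by the Cauchy–Schwarz inequality. Now $m_d^2=2s^2\int_0^L(x-d)_+\,dx$. Multiplying by $B_d$ and summing over $d$ gives both inequalities. $\square$

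### B.5 Proof of Theorem 3

Write $e_k=\bar\beta_k-\beta_0$, and let $U_k$, $J_k$ and $M_k$ be the statistics of Lemma 4 evaluated at $S_k$. The proof has four steps.

*Step 1: Partial sums.* Each sub-sample meets fewer than $nR$ others. The sub-samples can therefore be split into at most $nR$ classes, each consisting of pairwise disjoint sets. Let $f$ be any of $U$, $J$ and $M-EM$. Apply Doob's inequality within each class and the Cauchy–Schwarz inequality across classes. For any $m$ consecutive indices, this gives
$$E\max_{j\le m}\Big\|\sum_{l=k+1}^{k+j}f_l\Big\|^2\le CRm.\tag{B2}$$
Let $\lambda$ be the maximum of $k^{-1/2}\|\sum_{l\le k}f_l\|$ over $k\le K$ and the three choices of $f$. Summing (B2) over dyadic ranges gives $E\lambda^2\le CR\log K$. By (C2), $\lambda=o_p(k_0^{1/2})$.

We work on the event $\lambda\le k_0^{1/2}$. There, $\sum_{l\le k}M_l\le Ck$ for all $k\ge k_0$. Another dyadic summation yields
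$$\sum_{k_0<l\le k}M_l\,l^{-\alpha}\le Ck^{1-\alpha},\qquad\alpha\in\{1/2,\,2/3\}.\tag{B3}$$

*Step 2: A preliminary rate.* Define $\Delta_l=T_{S_l}(\bar\beta_{l-1})-\beta_0-U_l-J_le_{l-1}$. The recursion gives
$$ke_k=k_0e_{k_0}+\sum_{k_0<l\le k}(U_l+J_le_{l-1}+\Delta_l).\tag{B4}$$
If $\|e_{l-1}\|\le1$, Lemma 4 gives $\|\Delta_l\|\le M_l\|e_{l-1}\|^2$ and $\|e_l-e_{l-1}\|\le4M_l/l$.

Let $0<\eta\le1$, and suppose that $\|e_l\|\le\eta(k_0/l)^{1/3}$ for $k_0\le l<k$. Summation by parts and (B3) give
$$\Big\|\sum_{k_0<l\le k}J_le_{l-1}\Big\|\le2\lambda k^{1/2}+\sum_{k_0<l<k}2\lambda l^{1/2}\,\frac{4M_l}l\le C\lambda k^{1/2}.$$
Also by (B3), $\sum_{k_0<l\le k}\|\Delta_l\|\le C\eta^2k_0^{2/3}k^{1/3}$. Dividing (B4) by $k_0^{1/3}k^{2/3}$, we obtain
$$(k/k_0)^{1/3}\|e_k\|\le\|e_{k_0}\|+C\lambda k_0^{-1/2}+C\eta^2,$$
where $C$ does not depend on $\eta$, $k$ or $K$. Fix $\eta$ with $C\eta\le1/2$. By (C3) and Step 1, the first two terms sum to at most $\eta/2$ with probability tending to one. On this event, induction gives $\|e_k\|\le\eta(k_0/k)^{1/3}$ for all $k_0\le k\le K$. We work on this event from now on.

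*Step 3: The linear expansion.* Take $k=K$ in (B4). The terms $k_0e_{k_0}$ and $\sum_{l\le k_0}U_l$ are $O_p(k_0)$, and $\sum_l\Delta_l=O(k_0^{2/3}K^{1/3})$. All three are $o_p(K^{1/2})$ by (C2). It remains to treat $\sum_lJ_le_{l-1}$.

Let $b=\lceil K^{2/5}\rceil$, which exceeds $k_0$ for large $K$. Split the indices into blocks $\mathcal B_i=\{l\le K:\ ib<l\le(i+1)b\}$. The block $\mathcal B_0$ contributes at most $\sum_{l\le b}M_l=O_p(b)$. For $i\ge1$, replace $e_{l-1}$ by $e_{ib}$ within $\mathcal B_i$ and bound the error. The block contributes at most
$$\Big(\frac{k_0}{ib}\Big)^{1/3}\Big\|\sum_{l\in\mathcal B_i}J_l\Big\|+\frac4{ib}\Big(\sum_{l\in\mathcal B_i}M_l\Big)^2 .$$
By (B2), this bound has expectation at most $C\{k_0/(ib)\}^{1/3}(Rb)^{1/2}+Cb/i$. The sum over $1\le i\le K/b$ is at most
$$Ck_0^{1/3}R^{1/2}K^{2/3}b^{-1/2}+Cb\log K=K^{7/15+o(1)}=o(K^{1/2}).$$
This proves the expansion.

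*Step 4: Normality.* We use Theorem 2.7 of Chen and Shao (2004). It concerns $K$ centred variables $\eta_k$ whose sum has variance one and whose dependency graph has degrees bounded by $D\ge1$. For $2<q\le3$, it bounds the Kolmogorov distance between the sum and $N(0,1)$ by $75D^{5(q-1)}K\max_kE|\eta_k|^q$.

Take $\eta_k=u^\top V(\mathcal D)^{-1/2}U_k/K$ for a unit vector $u$, with $q=5/2$ and $D=nR$. We have $V(\mathcal D)\succeq\zeta(n)/K$, and $\zeta(n)=EH_S(\beta_0)^{-1}$ is positive definite. Hence $E|\eta_k|^{5/2}\le CK^{-5/4}$, and the distance is $O(R^{15/2}K^{-1/4})\to0$. The same lower bound on $V(\mathcal D)$ makes the remainder in Step 3 negligible after standardisation. The Cramér–Wold device completes the proof. $\square$

### B.6 Proof of Theorem 4

By rotational invariance, $\operatorname{tr}\Sigma=(p-1)/EW+1/E(W\xi^2)$. So $n/\operatorname{tr}\Sigma\to EW/\gamma$. Lemma 6 and interpolation then give
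$$\frac{n\operatorname{tr}\zeta(nt)}{\operatorname{tr}\Sigma}\to\frac{\Lambda t}{1-\chi t},\qquad0\le t\le1.\tag{B5}$$
Since $N/K=n/r$, inserting (B5) in (2) gives the limit of $\mathcal R(V^*)$.

Next, $NV_\infty=2ns\int_0^1\zeta(nt/s)\,dt$. The left-hand side of (B5) is bounded by its value at $t=1$. By dominated convergence, $\mathcal R(V_\infty)\to\Lambda\Psi(\chi/s)$. The case $s=1$, together with (B5) at $t=1$, gives the limit of $\mathcal R(V_{\rm SAS})$. Finally, $NV_0=n^2\zeta(1)$, so Lemma 6 with $m=1$ gives $\mathcal R(V_0)\to\Lambda$. $\square$
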